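# Bootstrapping Value at Risk of Collective Risks: The Exact Order of the Worst-Case Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Efron's percentile bootstrap is studied for the Value at Risk at level $\alpha\in[1/2,1)$ of a sum of $m$ i.i.d. claims, given $n$ i.i.d. observed claims. Its largest coverage error over all continuous claim size distributions and all confidence levels is shown to equal $\min\{1,N^{-1/2}\}$ up to universal constants, where $N=n(1-\alpha)^2((1-\alpha)^{-1/m}-1)$. No moments or densities are assumed. Moreover, raising the level $\alpha$ by $Km/n$, with a non-explicit constant $K$ depending only on the confidence level, gives an upper confidence bound that is valid at every sample size. This holds for every claim size distribution and every known claim number distribution with finite mean $m$. The proofs rely on a sharp lower bound for the asymptotic variance and on a distribution-free Berry–Esseen theorem for the studentized plug-in estimator.

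**Keywords:** Value at Risk; compound distribution; percentile bootstrap; coverage error; Berry–Esseen bound; level-one inequality; $p$-variation

## 1. Introduction

The Value at Risk at level $\alpha\in(0,1)$ of a loss with distribution function $G$ is $G^{\leftarrow}(\alpha):=\inf\{x:G(x)\ge\alpha\}$. In the collective risk model, the loss is a sum of i.i.d. claims with unknown distribution function $F$. The number of claims is independent of their sizes and has a known counting density $p=(p_k)_{k\ge0}$ with mean $m\in(0,\infty)$. The quantity of interest is then

$$q_\alpha(F):=\mathcal C_p(F)^{\leftarrow}(\alpha),\qquad \mathcal C_p(F):=\sum_{k\ge0}p_kF^{*k}.\tag{1}$$

A collective of exactly $m$ risks corresponds to $p_m=1$. Given $n$ observed claims with empirical distribution function $\widehat F_n$, one estimates $q_\alpha(F)$ by $q_\alpha(\widehat F_n)$ and assesses the error by the bootstrap of Efron (1979).

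The theory behind this practice is asymptotic, with $F$ and $\alpha$ fixed. Pitts (1994) treated $\mathcal C_p(\widehat F_n)$ for fixed $p$. Beutner and Zähle (2018) proved almost sure bootstrap consistency for its Average Value at Risk, again for fixed $p$ and under moment conditions. Lauer and Zähle (2015, 2017) covered collectives with $m$ proportional to $n$, assuming more than two moments. For $m=1$, coverage probabilities were computed by Falk and Kaufmann (1991).

When $p_m=1$, the estimator of the distribution function is a $V$-statistic of order $m$. For $U$-statistics of growing order (Frees 1989), Chen and Shao (2007, Theorem 3.1) give a Berry–Esseen bound, and Song et al. (2019) give Gaussian and bootstrap approximations. These bounds involve the unknown variance of the Hájek projection. They also do not cover the repeated summands of the plug-in estimator, which are numerous once $m\gg\sqrt n$.

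None of these results says how large $n$ must be, in terms of $m$ and $\alpha$, for a bootstrap confidence bound to be reliable whatever $F$ is. For upper bounds on the Average Value at Risk, no $n$ suffices, by the argument of Bahadur and Savage (1956): a tiny mass placed far out is invisible in the sample but makes the risk arbitrarily large. For the Value at Risk, this article gives the answer up to universal constants.

The first contribution is the exact order of the worst-case coverage error for $p_m=1$ and $\alpha\ge1/2$. It is governed by the effective sample size

$$N:=n\,(1-\alpha)^2\big((1-\alpha)^{-1/m}-1\big).\tag{2}$$

One might expect the relevant quantity to be $(n/m)(1-\alpha)$, the expected number of exceedances among $n/m$ independent totals. This is correct for $m=1$, but at high levels it is far too optimistic already for $m=2$. The second contribution is a repair. Shifting the level by a multiple of $m/n$ makes the bootstrap valid in finite samples, for every $F$ and every $p$ with finite mean.

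A key step is a lower bound for the variance of the Hájek projection of a half-space under an arbitrary i.i.d. product measure. On the uniform discrete cube, where the summands may have unequal weights, such bounds are due to Gotsman and Linial (1994) and, for half-spaces of small measure, to Keller and Klein (2019).

Section 2 states the results, Section 3 proves them, and Section 4 concludes. Appendix A contains a smoothing inequality for convolution powers, and Appendix B contains estimates for resampled proportions.

## 2. Main Results

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ on $\mathbb R$. Let $\widehat F_n^*$ be the empirical distribution function of $n$ draws with replacement from the sample, and let $\mathbb P^*$ denote probability given the sample. The percentile bound at confidence level $\beta\in(0,1)$ is

$$U_{\alpha,\beta}:=\inf\big\{x:\mathbb P^*[q_\alpha(\widehat F_n^*)\le x]\ge\beta\big\}.$$

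Set $U_{\alpha,\beta}:=\infty$ for $\alpha\ge1$ and $U_{\alpha,\beta}:=-\infty$ for $\alpha\le0$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

### 2.1. The Case of a Fixed Number of Claims

**Theorem 1.** *Let $m,n\in\mathbb N$, $p_m=1$ and $\alpha\in[1/2,1)$. Let $N$ be given by Equation (2), and set*

$$e(n,m,\alpha):=\sup_{F\text{ continuous}}\ \sup_{\beta\in(0,1)}\big|\mathbb P[q_\alpha(F)\le U_{\alpha,\beta}]-\beta\big|.$$

*Then the following assertions hold.*

*(i)* $\;c\min\{1,N^{-1/2}\}\le e(n,m,\alpha)\le C\min\{1,N^{-1/2}\}$.

*(ii) For every $F$, continuous or not, and every $\beta\in(0,1)$,*

$$\mathbb P[q_\alpha(F)\le U_{\alpha,\beta}]\ge\beta-CN^{-1/2},\qquad \mathbb P[q_\alpha(F)\ge U_{\alpha,\beta}]\ge1-\beta-CN^{-1/2}.$$

*(iii) For every $\beta\in(0,1)$ there is a continuous $F$ with $\mathbb P[q_\alpha(F)\le U_{\alpha,\beta}]\le CN^{1/3}/(1-\beta)$.*

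Thus, along any sequence of triples $(n,m,\alpha)$, the coverage error vanishes uniformly if and only if $N\to\infty$. For fixed $\alpha$ this means $m=o(n)$, and the error has order $\sqrt{m/n}$. If $N\to0$, the worst-case coverage tends to zero. The distributions used for the lower bounds have bounded densities with bounded support in $[0,\infty)$, so assuming finite moments would not help.

### 2.2. The Case of a General Claim Number

**Theorem 2.** *For every $\beta\in(0,1)$ there is a constant $K=K(\beta)$ such that the following assertions hold for all $n\in\mathbb N$ and $\alpha\in(0,1)$.*

*(i) For every $p$ with mean $m\in(0,\infty)$ and every $F$,*

$$\mathbb P[q_\alpha(F)\le U_{\alpha+Km/n,\,\beta}]\ge\beta,\qquad \mathbb P[q_\alpha(F)\ge U_{\alpha-Km/n,\,\beta}]\ge1-\beta.$$

*(ii) If $p_m=1$, $\alpha\ge1/2$ and $F$ is continuous, the first probability in (i) is at most $\beta+C(1+K)N^{-1/2}$.*

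*(iii) Let $p_m=1$, and let $\widetilde U$ be any statistic with $\mathbb P[q_\alpha(F)\le\widetilde U]\ge\beta$ for all $F$. Then $\mathbb P[\widetilde U<\infty]\le(1-\beta)\alpha^{-n/m}$ for all $F$.*

The upper bound in (i) is finite as soon as $n/m>K/(1-\alpha)$. By (iii), for $p_m=1$ and $\alpha\ge1/2$, no valid bound is almost surely finite unless $n/m\ge\log(1/(1-\beta))/(2(1-\alpha))$. Hence the order of the shift cannot be reduced.

For $p_m=1$, a valid bound also results from grouping the data into $\lfloor n/m\rfloor$ totals and taking an order statistic. Theorem 2 shows that one need not give up the plug-in estimator for this purpose. The asymptotic variance of the plug-in estimator of a tail probability is never larger than that of the grouped estimator, and it can be much smaller (see Equation (3) and Proposition 3).

### 2.3. Application to Regulatory Levels

For large collectives,

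$$N\approx\frac nm\,(1-\alpha)^2\log\frac1{1-\alpha},$$

where $n/m$ may be read as the number of years of data. At the Solvency II level $\alpha=0.995$, the value $N=1$ corresponds to $n/m\approx7500$, whereas $1/(1-\alpha)=200$. These are orders of magnitude, since the constants above are not explicit.

The reason for the gap is the precision of the plug-in estimator. For light-tailed claims, it can estimate the tail probability with a standard error as small as $(m/n)\sqrt N$. Now add a catastrophic claim type that occurs $\lambda$ times on average in the sample. This raises the true tail probability by about $\lambda m/n$. If $\sqrt N\ll\lambda\ll1$, the new type is typically unobserved, although its effect far exceeds the standard error.

## 3. Proofs of Main Results

We identify distribution functions with measures. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The standard deviation of a function $f$ under $F$ is $\mathrm{sd}_F(f)$. Independent random variables with law $F$ are denoted by $X,X',X_1,X_2,\dots$ By orthogonality of the projections onto single coordinates, every bounded measurable $f$ satisfies

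$$(\ell+1)\,\mathrm{sd}_F\Big(\int f(\cdot+y)\,F^{*\ell}(dy)\Big)^2\le\mathrm{Var}\,f(X_1+\dots+X_{\ell+1}).\tag{3}$$

### 3.1. Compound Distribution Functional

Fix a half-line $J=(-\infty,x]$ or $J=(-\infty,x)$, and set

$$\theta(F):=\mathcal C_p(F)[J],\qquad \psi_F(y):=\sum_{k\ge1}p_k\,k\,F^{*(k-1)}[J-y],\qquad \sigma(F):=\mathrm{sd}_F(\psi_F).$$

Note that $0\le\psi_F\le m$. We abbreviate

$$\theta:=\theta(F),\quad \widehat\theta:=\theta(\widehat F_n),\quad \bar\psi:=\psi_F-\mathbb E\psi_F(X),\quad s:=\frac{\sigma(F)}{\sqrt n},\quad \widehat s:=\frac{\sigma(\widehat F_n)}{\sqrt n},\quad \varepsilon:=\frac mn.$$

Let $\mathbb E_i$ denote integration over $X_i$. For a statistic $Z$ with Hoeffding decomposition $Z=\sum_{A\subseteq\{1,\dots,n\}}Z_A$, define the norm

$$\|Z\|_D^2:=\mathbb EZ^2+\sum_{i=1}^n\mathbb E(Z-\mathbb E_iZ)^2=\sum_A(1+|A|)\,\mathbb EZ_A^2.$$

Recall that $\mathbb E(Z-\mathbb E_iZ)^2\le\mathbb E(Z-Z')^2$ whenever $Z'$ does not depend on $X_i$.

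**Proposition 1.** *If $p_k=0$ for $k>n/10$, then $R:=\widehat\theta-\theta-\frac1n\sum_i\bar\psi(X_i)$ satisfies $\|R\|_D\lesssim\varepsilon$.*

**Proof.** By the triangle inequality, we may assume that $p_k=1$ for some $1\le k\le n/10$. Then $\widehat\theta$ is the average of $f_I:=\mathbb 1_J(X_{I_1}+\dots+X_{I_k})$ over a uniform $I\in\{1,\dots,n\}^k$.

The component $(f_I)_A$ vanishes unless $A\subseteq\{I_1,\dots,I_k\}$, which has probability at most $(k/n)^{|A|}$. The Cauchy–Schwarz inequality gives

$$\mathbb E\widehat\theta_A^{\,2}\le(k/n)^{|A|}\,\mathbb E_I\,\mathbb E(f_I)_A^2.\tag{4}$$

So the components with $|A|\ge2$ contribute at most $3(k/n)^2$ to $\|R\|_D^2$. The constant component is the bias $b(F):=\mathbb E\widehat\theta-\theta$. By Lemma A2, $|b(F)|\lesssim k/n$ for every $F$.

Write $\widehat\theta_{\{i\}}=u(X_i)/n$ and $h:=u-\bar\psi$. It remains to show that $\mathbb Eh(X)^2\lesssim k^2/n$. Changing one observation changes $\widehat\theta$ by at most $k/n$, so $|h|\le2k$. By Equations (3) and (4), both $u$ and $\bar\psi$ have variance at most $k/4$.

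Put $\varphi:=h/(4k)$. Then $F':=(1+\varphi)F$ is a probability measure, and

$$a:=k\,\mathbb E\varphi(X)^2=\frac{\mathbb Eh(X)^2}{16k}\le1.$$

Let $f$ be a $[0,1]$-valued function of $j\le k$ observations. Expanding the likelihood ratio and using the Cauchy–Schwarz inequality, we get

$$\Big|\mathbb E_{F'}f-\mathbb Ef-\mathbb E\Big[f\sum_i\varphi(X_i)\Big]\Big|\le\big((1+a/k)^j-1-ja/k\big)^{1/2}\le(e^a-1-a)^{1/2}\le a.$$

Apply this to each $f_I$ and to $\mathbb 1_J(X_1+\dots+X_k)$. The result is

$$b(F')-b(F)\ge\mathbb E[h(X)\varphi(X)]-2a=2a.$$

Since the bias bound holds for both $F$ and $F'$, we obtain $a\lesssim k/n$. □

**Proposition 2.** *If $p_k=0$ for $k>n/20$, then $\|\widehat s-s\|_D\lesssim\varepsilon$.*

**Proof.** We may assume that $n\ge20$. Let $Q:=\widehat F_n$, and let $Q_i$ be the empirical distribution of the sample without $X_i$. With $D_i:=\delta_{X_i}-Q$, we have $Q_i=Q-D_i/(n-1)$. Hence

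$$Q_i^{*j}-Q^{*j}=\sum_{r=1}^j\binom jr(1-n)^{-r}D_i^{*r}*Q^{*(j-r)}.\tag{5}$$

For numbers $x_1,\dots,x_n$, let $\langle x_i\rangle$ be their root mean square and $\mathrm{sd}(x_i)$ their empirical standard deviation. Let $a_\ell(i)$ be the supremum of $|(D_i*Q^{*\ell})[J']|$ over all half-lines $J'$. Lemma A1, applied to $Q$, gives

$$\langle a_\ell(i)\rangle\lesssim(\ell+1)^{-1/2}.$$

We shall also use that $D_i$ has total variation at most $2$, and that $r(j-r+1)\ge j$ for $1\le r\le j$.

*Step 1.* We show that, for every sample,

$$\sum_i\big(\sigma(Q)-\sigma(Q_i)\big)^2\lesssim m^2/n.\tag{6}$$

Let $y_i:=\psi_Q(X_i)-\int\psi_Q\,dQ$, so that $|y_i|\le m$ and $\langle y_i\rangle=\sigma(Q)$. A direct computation gives $|\mathrm{sd}_{Q_i}(\psi_Q)^2-\sigma(Q)^2|\lesssim(\sigma(Q)^2+y_i^2)/n$. Therefore

$$\sum_i\big(\mathrm{sd}_{Q_i}(\psi_Q)-\sigma(Q)\big)^2\lesssim m^2/n.$$

Since $Q_i\le2Q$, it now suffices to prove $\langle\mathrm{sd}_Q(\psi_{Q_i}-\psi_Q)\rangle\lesssim m/n$. We may assume that $p_k=1$ with $j:=k-1\ge1$.

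Split $Q^{*(j-r)}$ into two factors, one of them $Q^{*\ell}$ with $\ell:=\lfloor(j-r)/2\rfloor$. By Equation (3), applied to the other factor,

$$\mathrm{sd}_Q\big((D_i^{*r}*Q^{*(j-r)})[J-\cdot\,]\big)\le2^{r-1}a_\ell(i)\,(\ell+1)^{-1/2}.$$

The root mean square of the right-hand side is $\lesssim2^rr/j$. So Equation (5) yields

$$\langle\mathrm{sd}_Q(\psi_{Q_i}-\psi_Q)\rangle\lesssim k\sum_{r\ge1}\frac1{r!}\Big(\frac{2j}{n-1}\Big)^r\frac rj\lesssim\frac kn.$$

*Step 2.* Write $(n-1)(\theta(Q)-\theta(Q_i))=y_i+e_i$. If $p_k=1$, then $y_i$ comes from the term $r=1$ in Equation (5) with $j=k$, and

$$\langle e_i\rangle\lesssim n\sum_{r\ge2}\frac1{r!}\Big(\frac{2k}{n-1}\Big)^r\sqrt{\frac rk}\lesssim\frac{k^{3/2}}n\le\frac k{\sqrt n}.$$

For general $p$, the triangle inequality therefore gives

$$\big|\sigma(Q)-(n-1)\,\mathrm{sd}(\theta(Q_i))\big|\lesssim m/\sqrt n.$$

Let $R_i$ be the remainder in Proposition 1 for the sample without $X_i$. Then $(n-1)\theta(Q_i)$ equals $-\bar\psi(X_i)+(n-1)R_i$ plus a term that does not depend on $i$. By symmetry,

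$$\mathbb E\,\mathrm{sd}(R_i)^2\le\tfrac12\mathbb E(R_1-R_2)^2\le\|R_1\|_D^2/(n-1)\lesssim\varepsilon^2/n.$$

Thus $\mathbb E(\sigma(Q)-\mathrm{sd}_Q(\bar\psi))^2\lesssim m^2/n$.

Finally, $|\bar\psi|\le m$ gives $\mathbb E(\mathrm{sd}_Q(\bar\psi)^2-\sigma(F)^2)^2\lesssim m^2\sigma(F)^2/n$, and hence $\mathbb E(\mathrm{sd}_Q(\bar\psi)-\sigma(F))^2\lesssim m^2/n$. So $\mathbb E(\widehat s-s)^2\lesssim\varepsilon^2$. Together with Equation (6), this proves the claim. □

Let $\Phi$ be the standard normal distribution function, and let $T:=(\widehat\theta-\theta)/\widehat s$, with $T:=0$ if $\widehat s=0$.

**Corollary 1.** *For all $F$, $n$, $J$ and all $p$ with finite mean,*

$$\mathbb E(\widehat\theta-\theta)^2\lesssim s^2+\varepsilon^2,\qquad\mathbb E(\widehat s-s)^2\lesssim\varepsilon^2.$$

*If $s>0$ and $\delta:=\varepsilon/s$, then*

$$\sup_z\big|\mathbb P[\widehat\theta-\theta\le zs]-\Phi(z)\big|+\sup_z\big|\mathbb P[T\le z]-\Phi(z)\big|\lesssim\delta.\tag{7}$$

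**Proof.** For Equation (7), we may assume that $\delta$ is small. Suppose first that $p_k=0$ for $k>n/20$. The moment bounds then follow from Propositions 1 and 2.

Set $\xi_i:=\bar\psi(X_i)/(ns)$ and $W:=\sum_i\xi_i$. Then $|\xi_i|\le\delta$ and $\sum_i\mathbb E\xi_i^2=1$. By Theorem 2.1 of Chen and Shao (2007), any statistics $\Delta$ and $\Delta_i$, with $\Delta_i$ not depending on $X_i$, satisfy

$$\sup_z|\mathbb P[W+\Delta\le z]-\Phi(z)|\le6.1\sum_i\mathbb E|\xi_i|^3+\mathbb E|W\Delta|+\sum_i\mathbb E|\xi_i(\Delta-\Delta_i)|.$$

Let $\widetilde R:=R/s$, so that $\|\widetilde R\|_D\lesssim\delta$. The choice $\Delta=\widetilde R$ and $\Delta_i=\mathbb E_i\widetilde R$ bounds the first term in Equation (7).

For the second term, let $\rho:=1/\max\{\widehat s/s,1/2\}-1$. Then $|\rho|\le1$ and $\|\rho\|_D\lesssim\delta$, because $\rho$ is a Lipschitz function of $\widehat s/s$ that vanishes at $1$. Outside an event of probability $\lesssim\delta^2$, we have $T=W+\Delta$ with

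$$\Delta:=W\rho+\widetilde R(1+\rho).$$

Take $\Delta_i:=(W-\xi_i)\mathbb E_i\rho+(\mathbb E_i\widetilde R)(1+\mathbb E_i\rho)$. Then

$$\Delta-\Delta_i=\xi_i\rho+(W-\xi_i+\mathbb E_i\widetilde R)(\rho-\mathbb E_i\rho)+(\widetilde R-\mathbb E_i\widetilde R)(1+\rho).$$

Both $W^2$ and $\sum_i\xi_i^2$ are bounded in $L^2$, and $\xi_i$ is independent of $W-\xi_i+\mathbb E_i\widetilde R$. The Cauchy–Schwarz inequality therefore bounds every term in the Chen–Shao inequality by $C\delta$.

For general $p$, move the mass of all $k>n/20$ to $k=0$. This changes $\widehat\theta-\theta$ by at most $20\varepsilon$. By Equation (3), it changes $s$ and $\widehat s$ by at most $\sum_{k>n/20}p_k\sqrt{k/n}\le\sqrt{20}\,\varepsilon$. So the moment bounds persist.

Outside an event of probability $\lesssim\delta^2$, each of the two normalized statistics changes from its value $z$ by at most $C\delta(1+|z|)$. For small $\delta$, we have $\sup_z|\Phi(z\pm C\delta(1+|z|))-\Phi(z)|\lesssim\delta$. So Equation (7) persists too. □

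### 3.2. Lower Bound for the Asymptotic Variance

**Proposition 3.** *Let $F$ be arbitrary and $m\in\mathbb N$. Let $H=[x,\infty)$ or $H=(x,\infty)$, and suppose that $\mu:=F^{*m}[H]\in(0,1/2]$. Then $g(y):=F^{*(m-1)}[H-y]$ satisfies*

$$\mathrm{Var}\,g(X)\ge c\,\mu^2(\mu^{-1/m}-1).$$

Equality holds with $c=1$ for Bernoulli claims and $H=[m,\infty)$. So the bound is sharp for all $m$ and $\mu$.

**Proof.** For $m=1$, the variance is $\mu(1-\mu)$. Let $m\ge2$, $S:=X_1+\dots+X_m$, $E:=\{S\in H\}$ and $\mu_1:=52^{-4}$.

*Case 1: $\mu\le\mu_1$.* We construct a product measure that is close to the original one and under which $E$ is not rare.

Write $X_i=F^{\leftarrow}(V_i)$ with independent uniform $V_i$. Given $E$, the variable $V_1$ has the nondecreasing density $f:=g\circ F^{\leftarrow}/\mu$. Set

$$\chi:=\int f^2-1=\mathrm{Var}\,g(X)/\mu^2.$$

Choose $b$ with $\int_b^1f=1/(2m)$. Since $f$ is nondecreasing, $b\ge1-1/(2m)$. The event $E_0:=E\cap\{\max_iV_i\le b\}$ has probability at least $\mu/2$.

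Let $f_0$ be the density of $V_1$ given $E_0$. As $E$ is an increasing event, restricting the other coordinates can only reduce the effect of raising $V_1$. Hence

$$0\le f_0(t)-f_0(t')\le2\big(f(t)-f(t')\big)\qquad\text{for }t'<t\le b.$$

Squaring and integrating gives $b\int f_0^2-1\le4\chi$.

Define a density $f_1$ by $f_1:=(1-\frac1{2m})f_0$ on $(0,b]$ and $f_1:=f$ on $(b,1)$. Since $\int_b^1f^2\le\chi+1/m$, we obtain

$$\int f_1^2\le1+5\chi+1/m.$$

Now let the $V_i$ be independent with density $f_1$. With probability at least $1/4$, exactly one of them exceeds $b$, and the corresponding claim is at least $u:=F^{\leftarrow}(b)$. Given this, the other claims have the form $u-Z_j$ with i.i.d. $Z_j\ge0$. Their mean is $z:=\mathbb EZ_j=u-\mathbb E[X_1|E_0]$. It is finite because the claims are bounded on $E_0$, and

$$m(u-z)=\mathbb E[S|E_0]\in H.$$

Theorem 1 of Feige (2006) states that a sum of independent nonnegative variables with means at most $1$ is smaller than its mean plus $1$ with probability at least $1/13$. Thus $Z_1+\dots+Z_{m-1}\le mz$ with probability at least $1/13$, and in that case $S\in H$. By the Cauchy–Schwarz inequality,

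$$\frac1{52}\le\int_Ef_1^{\otimes m}\le\mu^{1/2}\,(1+5\chi+1/m)^{m/2}.$$

Put $L:=\log(1/\mu)$ and $a:=2\log52$, so that $L\ge2a$. We have shown that $5\chi+1/m\ge e^{(L-a)/m}-1$. The right-hand side is at least $2/m$. Using the concavity of $t\mapsto1-e^{-t}$, we conclude that

$$10\chi\ge e^{(L-a)/m}-1\ge\tfrac12e^{-a}\big(e^{L/m}-1\big).$$

*Case 2: $\mu>\mu_1$.* Since $m\mu^2(\mu^{-1/m}-1)\le\mu$, it suffices to show that $m\,\mathrm{Var}\,g(X)\ge c$. Set

$$M:=2(8/\mu_1)^{1/2},\qquad c_1:=\frac{\mu_1}{4(3+M^2)^{1/2}},\qquad \eta:=c_1^2/8.$$

Let $Y_i$ be $X_i$ clipped to $[l,u]$, where now $l:=F^{\leftarrow}(\eta/m)$ and $u:=F^{\leftarrow}(1-\eta/m)$. Put $S':=\sum_iY_i$, $v^2:=\mathrm{Var}\,S'$ and $E':=\{S'\in H\}$.

Some claim is clipped with probability at most $2\eta\le\mu_1/8$. So $E'$ and its complement both have probability at least $\mu_1/2$. Hence $v>0$, and Chebyshev's inequality gives $|\mathbb ES'-x|\le Mv/2$. It also gives

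$$\big|X_2+\dots+X_m-(m-1)\mathbb EY_1\big|\le Mv/2$$

with probability at least $1-\mu_1/4$.

If $u-\mathbb EY_1>Mv$, then $g\ge3/4$ on $[u,\infty)$. If $\mathbb EY_1-l>Mv$, then $g\le\mu_1/4$ on $(-\infty,l]$. Each of these sets has $F$-measure at least $\eta/m$, and $\mathbb Eg(X)=\mu\in(\mu_1,1/2]$. So the claim follows in both situations.

Otherwise $|Y_1-\mathbb EY_1|\le Mv$, and therefore $\mathbb E(S'-\mathbb ES')^4\le(3+M^2)v^4$. Hölder's inequality gives

$$\mathbb E|S'-x|\ge\tfrac12\mathbb E|S'-\mathbb ES'|\ge\tfrac12(3+M^2)^{-1/2}v.$$

As in the argument of Gotsman and Linial (1994), we correlate the half-space with its linear form:

$$\mathrm{Cov}(\mathbb 1_{E'},S')=(1-\mathbb P[E'])\,\mathbb E(S'-x)^++\mathbb P[E']\,\mathbb E(S'-x)^-\ge c_1v.$$

Replacing $E'$ by $E$ changes the covariance by at most $\sqrt{2\eta}\,v=c_1v/2$. Finally,

$$\mathrm{Cov}(\mathbb 1_E,S')=m\,\mathrm{Cov}(g(X_1),Y_1)\le\big(m\,\mathrm{Var}\,g(X)\big)^{1/2}v.\qquad\square$$

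### 3.3. Coverage Probabilities

Write $q:=q_\alpha(F)$ and

$$\pi_t:=\mathbb P^*\big[\theta(\widehat F_n^*)\ge\theta+t\varepsilon\big],\qquad t\in\mathbb R.$$

Suppose that $s>0$. By Corollary 1, the event $\Gamma:=\{s/2\le\widehat s\le2s\}$ fails with probability $\lesssim\delta$. Corollary 1 holds for every distribution, so it also applies to $\widehat F_n$. Hence there is a universal $C_1$ such that

$$\big|\pi_t-\Phi(T-t\varepsilon/\widehat s)\big|\le C_1\delta\qquad\text{on }\Gamma,\text{ for all }t.\tag{8}$$

**Proof of the upper bound in Theorem 1(i), and of Theorem 2(ii).** Let $F$ be continuous and $J:=(-\infty,q)$, so that $\theta=\alpha$. Here $\sigma(F)^2=m^2\,\mathrm{Var}\,g(X)$, with $g$ as in Proposition 3 for $H=[q,\infty)$. Therefore $\delta\lesssim N^{-1/2}$.

The measure $\mathcal C_p(\widehat F_n^*)$ has finite support, and there are only finitely many resamples. So, for $t\ge0$ with $\alpha+t\varepsilon<1$,

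$$\{q\le U_{\alpha+t\varepsilon,\beta}\}=\{\pi_t<\beta\}.\tag{9}$$

Equations (7) and (8) give

$$\big|\mathbb P[\pi_t<\beta]-\beta\big|\lesssim(1+t)N^{-1/2},$$

uniformly in $\beta$. Take $t=0$ and $t=K$. If $\alpha+K\varepsilon\ge1$, then $N\le(1-\alpha)/\varepsilon\le K$, and Theorem 2(ii) is trivial. □

**Proof of Theorem 1(ii).** Add independent uniform variables on $[0,\eta]$ to the claims. The new claim size distribution is continuous. Both $q$ and $U_{\alpha,\beta}$ increase by an amount between $0$ and $m\eta$. Apply the upper bound in (i) and let $\eta\downarrow0$. □

**Proof of Theorem 2(i).** For $J=(-\infty,q)$ we have $\theta\le\alpha$, and hence

$$\{U_{\alpha+t\varepsilon,\beta}<q\}\subseteq\{\pi_t\ge\beta\}.$$

For $J=(-\infty,q]$ we have $\theta\ge\alpha$, and hence

$$\{U_{\alpha-t\varepsilon,\beta}>q\}\subseteq\{\pi_{-t}<\beta\}.$$

So it suffices to show that, for every half-line $J$ and all $t\ge K(\beta)$,

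$$\mathbb P[\pi_t\ge\beta]\le1-\beta,\qquad\mathbb P[\pi_{-t}<\beta]\le\beta.\tag{10}$$

For small $\delta$, Equations (7) and (8) give, with a universal $C_2\ge C_1$,

$$\mathbb P[\pi_t\ge\beta]\le1-\Phi\big(\Phi^{-1}(\beta-C_2\delta)+t\delta/2\big)+C_2\delta,$$

$$\mathbb P[\pi_{-t}<\beta]\le\Phi\big(\Phi^{-1}(\beta+C_2\delta)-t\delta/2\big)+C_2\delta.$$

These bounds apply whenever $\delta\le\delta_0:=\min\{\beta,1-\beta\}/(2C_2)$. Let $L_\beta$ be the Lipschitz constant of $\Phi^{-1}$ on $[\beta/2,(1+\beta)/2]$. Then Equation (10) holds for $\delta\le\delta_0$ and $t\ge4C_2L_\beta$.

In the remaining case $s<\varepsilon/\delta_0$, which includes $s=0$. Applying the moment bounds of Corollary 1 to $F$ and to $\widehat F_n$ gives

$$\mathbb E\big(\theta(\widehat F_n^*)-\theta\big)^2\lesssim s^2+\varepsilon^2\lesssim\varepsilon^2/\delta_0^2.$$

So $\mathbb E\pi_t$ and $\mathbb E(1-\pi_{-t})$ are $\lesssim(t\delta_0)^{-2}$. Markov's inequality yields Equation (10) once $t$ exceeds a constant depending only on $\beta$. □

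**Proof of Theorem 2(iii).** Let $F':=(1-r)F+r\delta_M$ with $(1-r)^m<\alpha$. Then $q_\alpha(F')\to\infty$ as $M\to\infty$, and

$$1-\beta\ge\mathbb P_{F'}[\widetilde U<q_\alpha(F')]\ge(1-r)^n\,\mathbb P_F[\widetilde U<q_\alpha(F')].$$

Let $M\to\infty$ and then $1-r\uparrow\alpha^{1/m}$. □

### 3.4. Least Favorable Distributions

Let $p_m=1$, $\mu:=1-\alpha\le1/2$ and $w_0:=\mu^{1/m}$. Then $N=n\mu^2(1-w_0)/w_0$. Consider three claim types:

| Type | Uniform distribution on | Probability |
|---|---|---|
| low | $[0,\frac1{4m}]$ | $(1-r)(1-w)$ |
| high | $[1,1+\frac1{4m}]$ | $(1-r)w$ |
| catastrophic | $[m+1,m+2]$ | $r$ |

The parameters are chosen such that $(1-r)^m(1-w^m)=\alpha$.

A sum of $m$ claims is at least $m$ if it contains a catastrophic claim or only high claims. All other sums are at most $m-3/4$, and $q$ is their essential supremum.

Let $B$ and $B^*$ count the catastrophic claims in the sample and in the resample, and put $r^*:=B^*/n$. Let $w^*$ be the proportion of high claims among the other resampled claims. By Equation (9), the coverage probability is $\mathbb P[\pi<\beta]$, where almost surely

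$$\pi=\mathbb P^*\big[(1-r^*)^m\big(1-(w^*)^m\big)\ge\alpha\big].$$

We use two choices of the parameters.

*Choice I: $w=0$.* Then $r=1-\alpha^{1/m}\le2\mu/m$. The statistic $\pi$ is a function of $B$, and it equals $1$ if $B=0$. By Chebyshev's inequality, $B$ has an atom of size $\gtrsim(1+nr)^{-1/2}$. Hence

$$e(n,m,\alpha)\gtrsim(1+n\mu/m)^{-1/2}.\tag{11}$$

*Choice II: $r=\lambda/n$, where $\lambda>0$ satisfies $mr\le\mu/2$.* Then

$$\mu-w^m=(1-w^m)\big(1-(1-r)^m\big)\in[mr/4,\,mr].$$

In particular $w^m\ge\mu/2$, so that $\max\{w_0/2,w_0^2\}\le w\le w_0$. It follows that

$$w(1-w)\asymp w_0(1-w_0)=\frac{Nw_0^2}{n\mu^2},\qquad d:=w_0-w\ge\frac{\lambda w_0}{4n\mu},\qquad \frac{nd^2}{w(1-w)}\gtrsim\frac{\lambda^2}N.\tag{12}$$

On $\{B=0\}$, we have $1-\pi=\mathbb P^*[w^*-w>d]$.

**Proof of Theorem 1(iii).** Let $\lambda:=N^{1/3}$. If $m\lambda/n>\mu/2$, take Choice I. The coverage is then at most $\mathbb P[B>0]\le nr\le4\lambda$.

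Otherwise take Choice II. By Lemma B1(ii), Chebyshev's inequality and Equation (12), we have $\mathbb E[1-\pi\,|\,B=0]\lesssim N/\lambda^2$. So the coverage is at most $\lambda+CN/(\lambda^2(1-\beta))$. □

**Proof of the lower bound in Theorem 1(i).** Let $\mu_0\le1/256$ and $N_0\ge1$ be universal constants, to be fixed below. If $m=1$ or $\mu\ge\mu_0$, then $n\mu/m\lesssim N$, and Equation (11) suffices. So assume that $m\ge2$ and $\mu<\mu_0$. Note that $w_0\ge\sqrt\mu$.

*Case 1: $N\ge N_0$.* Here the error comes from the skewness of $B^*$, a known source of error for the percentile method (see Hall 1992). Take Choice II with $\lambda=N$. This is admissible because

$$mr=m\mu^2(\mu^{-1/m}-1)\le2\mu^{3/2}\le\mu/8.$$

Put $\gamma:=(\mu/N)^{1/2}$. By Chebyshev's inequality, both $B/n$ and $r^*$ lie in $I:=[0,\mu/(4m)]$ outside an event of probability $\lesssim\mu/N\le\gamma$. For $r^*\in I$, the event defining $\pi$ is $\{w^*\le\Psi(r^*)\}$, where

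$$\Psi(u):=\big(1-\alpha(1-u)^{-m}\big)^{1/m}.$$

We have $\Psi(r)=w$. On $I$, we have $\Psi^m\asymp\mu$, and differentiation gives

$$-\Psi'\asymp w_0/\mu,\qquad|\Psi''|\lesssim mw_0/\mu^2.$$

Set $\tau^2:=2w(1-w)/(n(1-r))$. By Equation (12), $\tau\asymp w_0\sqrt N/(n\mu)$.

Condition on $(B,B^*)$, and apply Lemma B1(i) with sample sizes $n-B$ and $n-B^*$. The error is

$$\lesssim\big(nw(1-w)\big)^{-1/2}\asymp\frac{\mu}{w_0\sqrt N}\le\gamma.$$

Replacing the standard deviation in that lemma by $\tau$ costs, on average, $\lesssim\mathbb E|B/n-r|+\mathbb E|r^*-r|\lesssim r/\sqrt N\le\gamma$. Replacing $\Psi$ by its tangent at $r$ costs, on average,

$$\lesssim\frac{mw_0}{\mu^2\tau}\,\mathbb E(r^*-r)^2\lesssim\frac{mr}{\mu\sqrt N}\lesssim\gamma.$$

Altogether, with $b:=-\Psi'(r)/(n\tau)\asymp N^{-1/2}$,

$$\mathbb E\pi=\mathbb E\,\Phi\big(-b(B^*-nr)\big)+O(\gamma).$$

Since $b^2nr(1-r)\asymp1$, Lemma B1(iii) applies for large $N_0$. It gives

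$$\mathbb E\pi-\tfrac12\ge N^{-1/2}\big(c-CN^{-1/2}-C\sqrt\mu\big)\gtrsim N^{-1/2},$$

provided that $N_0$ is large and $\mu_0$ is small. The claim follows because

$$\mathbb E\pi-\tfrac12=\int_0^1\big(\beta-\mathbb P[\pi<\beta]\big)\,d\beta\le e(n,m,\alpha).$$

*Case 2: $N<N_0$.* Let $\lambda\ge1$ be a large constant. If $m\lambda/n>\mu/2$, Equation (11) suffices. Otherwise take Choice II. By Lemma B1(ii) and Equation (12),

$$\mathbb E[1-\pi\,|\,B=0]\le3\exp\big(-c\min\{\lambda^2/N_0,\ \lambda/\sqrt{\mu_0}\}\big)\le e^{-5\lambda}.$$

The last inequality holds if $\mu_0$ is small and $\lambda$ is large in terms of $N_0$. Moreover, $\mathbb P[B=0]\ge e^{-2\lambda}$. For $\beta:=1-2e^{-5\lambda}$, Markov's inequality now gives

$$\beta-\mathbb P[\pi<\beta]\ge\tfrac12e^{-2\lambda}-2e^{-5\lambda},$$

which is a positive constant. □

## 4. Conclusions

For a collective of $m$ i.i.d. risks and levels $\alpha\ge1/2$, the single number $N$ determines the worst-case reliability of the percentile bootstrap for the Value at Risk. At high levels, uniform validity requires far more data than a count of exceedances suggests. A level shift of order $m/n$ restores validity at every sample size, also for general claim number distributions with finite mean.

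These are worst-case results for independent claims and a known claim number distribution. For a particular $F$, the uncorrected bootstrap may work with much less data. The proof does not give a practical numerical value of $K(\beta)$, and finding the smallest admissible value remains open.

## Appendix A. A Smoothing Inequality for Convolution Powers

For a finitely supported signed measure $A$ on $\mathbb R$, define

$$\|A\|_V:=\sup\Big(\sum_t|A[I_t]|^{3/2}\Big)^{2/3},$$

where the supremum runs over finite families of disjoint intervals $I_t$. This norm is translation invariant, and it dominates $|A[J]|$ for every half-line $J$.

The Love–Young inequality (Young 1936) states that

$$\Big|\sum_{i\le j}a_ib_j\Big|\le\big(1+\zeta(4/3)\big)V(a)V(b)$$

for finite real sequences $a$ and $b$. Here $V(a)$ is the largest $\ell^{3/2}$-norm of the block sums of $a$, over all partitions into consecutive blocks. Apply it to the masses of $A$ and of a reflected translate of $A'$, listed in increasing order of location. This gives

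$$|(A*A')[J]|\lesssim\|A\|_V\|A'\|_V.\tag{A1}$$

The use of $p$-variation and Young's inequality for statistical functionals follows Dudley (1992).

**Lemma A1.** *For every finitely supported $F$ and every $\ell\ge0$,*

$$\mathbb E\big\|(\delta_X-\delta_{X'})*F^{*\ell}\big\|_V^2\lesssim\frac1{\ell+1}.$$

**Proof.** Let $k:=\ell+1$, and condition on $k$ independent pairs $(X_j,X_j')$. For uniform $\xi\in\{-1,1\}^k$, let $S(\xi)$ be the sum that takes $X_j$ if $\xi_j=1$ and $X_j'$ otherwise. Put $A_j:=\mathbb E_\xi[\xi_j\delta_{S(\xi)}]$.

List the cube in nondecreasing order of $S$. For $0\le i\le k$, cut the list into $2^i$ consecutive blocks of equal size, and call this partition $\mathcal D_i$. For a block $D$, put $a_j(D):=\mathbb E_\xi[\xi_j\mathbb 1_D]$.

The preimage of an interval under $S$ is a disjoint union of blocks, with at most two from each $\mathcal D_i$. Disjoint intervals use different blocks. By the Minkowski and Hölder inequalities,

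$$\|A_j\|_V\le2\sum_{i=0}^k2^{i/6}\Big(\sum_{D\in\mathcal D_i}a_j(D)^2\Big)^{1/2}.$$

The level-one inequality (see Talagrand 1996) gives

$$\sum_ja_j(D)^2\le2\cdot4^{-i}\log2^i\qquad\text{for }D\in\mathcal D_i.$$

Indeed, for a unit vector $y$ and $t>0$, Jensen's inequality yields $\exp(t\,\mathbb E[y\cdot\xi\,|\,D])\le2^ie^{t^2/2}$, and one optimizes over $t$ and $y$. Consequently,

$$\Big(\sum_j\|A_j\|_V^2\Big)^{1/2}\lesssim\sum_{i\ge0}2^{-i/3}\sqrt i\lesssim1.$$

By symmetry, $\mathbb E\|A_1\|_V^2\lesssim1/k$. Since $\mathbb E[A_1|X_1,X_1']=\frac12(\delta_{X_1}-\delta_{X_1'})*F^{*\ell}$, Jensen's inequality completes the proof. □

The next lemma is in the spirit of the distribution-free estimates for convolution powers of Arak (1980).

**Lemma A2.** *For every $F$, every half-line $J$ and $1\le k\le n/10$,*

$$\big|\mathbb E\widehat F_n^{*k}[J]-F^{*k}[J]\big|\lesssim k/n,$$

*where $\widehat F_n^{*k}$ is the $k$-fold convolution of $\widehat F_n$.*

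**Proof.** Open half-lines are increasing limits of closed ones. For $J=(-\infty,x]$, round the claims down to finer and finer finite grids and use dominated convergence. So we may assume that $F$ has finite support.

For $r\ge1$, let $B_r$ be the law of $(r+1)X$ minus the law of $rX+X'$. Then

$$B_r=\tfrac12\mathbb E\big[(\delta_{rX}-\delta_{rX'})*(\delta_X-\delta_{X'})\big].$$

The measure $\delta_{rX}-\delta_{rX'}$ is a sum of $r$ translates of $\delta_X-\delta_{X'}$. Distribute the factors of $F^{*\ell}$ evenly between the two differences. Equation (A1) and Lemma A1 then give

$$\sup_J\big|(B_r*F^{*\ell})[J]\big|\lesssim r/(\ell+1).\tag{A2}$$

Let $I_1,\dots,I_k$ be uniform on $\{1,\dots,n\}$, and let $Y_1,\dots,Y_k$ have law $F$, all independent of each other and of the sample. Put

$$S_j:=X_{I_1}+\dots+X_{I_j}+Y_{j+1}+\dots+Y_k.$$

Then $S_0$ has law $F^{*k}$, and $S_k$ has law $\mathbb E\widehat F_n^{*k}$.

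Condition on $I_1,\dots,I_{j-1}$. Let $n_i$ be the multiplicity of $i$ among them, and let $\nu$ be the number of these draws that repeat an earlier one. The conditional laws of $S_j$ and $S_{j-1}$ differ by

$$\frac1n\sum_{i:\,n_i\ge1}B_{n_i}*L_i,$$

where $L_i$ is the law of $\sum_{i'\ne i}n_{i'}X_{i'}+Y_{j+1}+\dots+Y_k$.

At least $j-1-2\nu$ indices have multiplicity one. So each $L_i$ has the convolution factor $F^{*\ell}$ with $\ell:=(k-2-2\nu)^+$. Since $\sum_in_i<k$, Equation (A2) gives

$$\big|\mathbb P[S_j\in J]-\mathbb P[S_{j-1}\in J]\big|\lesssim\frac kn\,\mathbb E\frac1{\ell+1}.$$

The variable $\nu$ is stochastically dominated by the binomial distribution with parameters $k$ and $1/10$. Hence $\mathbb P[\nu>k/4]\lesssim1/k$, and so $\mathbb E[1/(\ell+1)]\lesssim1/k$. Summing over $j$ proves the lemma. □

## Appendix B. Resampled Proportions

**Lemma B1.** *Let $B$ be binomial with parameters $n_1$ and $w\in(0,1)$, and put $\widehat w:=B/n_1$. Given $B$, let $B^*$ be binomial with parameters $n_2$ and $\widehat w$. Put $w^*:=B^*/n_2$ and $v:=w(1-w)$.*

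*(i) If $n/2\le n_1,n_2\le n$, then*

$$\sup_t\Big|\mathbb P[w^*-w\le t]-\Phi\Big(\frac t{\sqrt{v/n_1+v/n_2}}\Big)\Big|\lesssim(nv)^{-1/2}.$$

*(ii) If $n_1=n_2=n$, then $\mathrm{Var}\,w^*\le2v/n$, and for $d>0$,*

$$\mathbb P[w^*-w>d]\le3\exp\big(-cnd^2/(v+d)\big).$$

*(iii) Let $n_1=n_2=n$, $w\le1/4$ and $b\in(0,1]$. Suppose that $a:=b^2nv\in[1/A,A]$. Then, with positive constants depending only on $A$,*

$$\mathbb E\,\Phi\big(b(B^*-nw)\big)\le\tfrac12-c_Ab+C_Ab^2.$$

**Proof.** Let $\widehat v:=\widehat w(1-\widehat w)$, so that $|\widehat v-v|\le|\widehat w-w|$.

(i) We have $\mathbb E|\widehat v/v-1|\lesssim(nv)^{-1/2}$. On $\{|\widehat v/v-1|\le1/2\}$, apply the Berry–Esseen theorem conditionally on $B$. Then replace $\widehat v$ by $v$, at a cost $\lesssim|\widehat v/v-1|$. Finally, apply the Berry–Esseen theorem to $\widehat w$.

(ii) The variance bound follows by conditioning. For the tail bound, apply Bernstein's inequality to $\{|\widehat w-w|>d/2\}$. On the complement, $\widehat v\le v+d/2$, and Bernstein's inequality applies conditionally to $\{w^*-\widehat w>d/2\}$.

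(iii) Let $G$ be standard normal. Let $Z$ be a sum of $n$ centered i.i.d. variables bounded by $b$, with $\mathrm{Var}\,Z=a'$ and $\mathbb EZ^3=\kappa'$. If $f$ has bounded derivatives up to order six, then

$$\mathbb Ef(Z)=\mathbb Ef(\sqrt{a'}G)+\frac{\kappa'}6\,\mathbb Ef'''(\sqrt{a'}G)+O_f\big(b^2(1+a'^2)\big).\tag{B1}$$

To see this, replace the summands one at a time by Gaussian variables of the same variance. Each step contributes $\frac{\kappa'}{6n}\mathbb Ef'''(Z')+O_f(b^2a'/n)$, where $Z'$ is the sum of the other summands. A second such replacement gives $\mathbb Ef'''(Z')=\mathbb Ef'''(\sqrt{a'}G)+O_f(ba'+b^2)$. Since $|\kappa'|\le ba'$, Equation (B1) follows.

From now on, implied constants depend only on $A$, and $1/n=O(b^2)$. Put $Z_1:=b(B-nw)$ and $\kappa:=\mathbb EZ_1^3=ab(1-2w)$. Given $B$, the variable $b(B^*-B)$ has variance

$$\widehat a=a+b(1-2w)Z_1-Z_1^2/n$$

and third moment $\widehat\kappa=\widehat a\,b(1-2\widehat w)$. Since $\mathbb EZ_1^4=O(1)$, we have $\mathbb E(\widehat a-a)^2=O(b^2)$ and $\mathbb E|\widehat\kappa-\kappa|=O(b^2)$.

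Let $H_t(z):=\Phi(z/\sqrt{1+t})=\mathbb E\Phi(z+\sqrt t\,G)$, so that $\partial_tH_t=H_t''/2$. Apply Equation (B1) conditionally on $B$, and expand in $\widehat a$ around $a$. This gives

$$\mathbb E\Phi\big(b(B^*-nw)\big)=\mathbb EH_a(Z_1)+\frac{b(1-2w)}2\,\mathbb E[Z_1H_a''(Z_1)]+\frac\kappa6\,\mathbb EH_a'''(Z_1)+O(b^2).$$

Set $h:=H_{2a}'''(0)=-(2\pi)^{-1/2}(1+2a)^{-3/2}$. By Equation (B1) and Gaussian integration by parts, the three expectations on the right equal, respectively,

$$\tfrac12+\tfrac\kappa6h+O(b^2),\qquad ah+O(b),\qquad h+O(b).$$

The total is $\frac12+\frac56\kappa h+O(b^2)$. Since $h<0$ and $\kappa\ge b/(2A)$, the claim follows. □
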